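# Sparse Policy Evaluation via the Projected Value Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Many sparse temporal difference methods minimize a weighted norm of the LSTD residual under a sparsity constraint. We determine which weighting should be used, for finite Markov reward processes and independent one-step transitions. On-policy, it is the inverse second moment of the feature differences. With exact moments, the resulting objective has the best approximation factor for every chain and every convex class, among rules that return a member of the class and use the rewards as LSTD does. For nonconvex classes it is within a factor two of the best. The projected Bellman residual can be worse by order $1/(1-\gamma)$. We also show that on-policy best-subset selection has optimal worst-case factor exactly $\sqrt{(1+\gamma)/(1-\gamma)}$. For bounded rewards and candidates, a computationally inefficient estimator attains this factor with a sample size logarithmic in the number of features and no conditioning assumption.

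## 1. Introduction

For a fixed set of features, on-policy temporal difference (TD) learning finds a function whose error is at most $1/\sqrt{1-\gamma^2}$ times that of the best linear approximation (Tsitsiklis & Van Roy, 1999). Sparse reinforcement learning asks for a few features, out of a large dictionary, that are nearly as good as the best few. A standard approach minimizes a norm of the least-squares TD (LSTD) residual under an $l_1$ penalty or constraint. Without the constraint, all norms have the same minimizer. With it, the norm decides which features survive. Qin, Li & Janoos (2014) developed algorithms for the projected Bellman residual (PBR) and gave experimental evidence that it is a better choice than the unweighted fixed-point slack. This raises the question of which choice is best.

We answer this question with a new convex objective, the *projected value error* (PVE), which differs from the PBR in one matrix. All results concern finite processes and independent one-step transitions.

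1. **Optimality on every chain.** On-policy and with exact moments, the PVE minimizer over a convex class has the smallest approximation factor among rules that return a member of the class and see the rewards through the LSTD vector $b$. For other classes it is within a factor two. If the features span all functions of the observation, the restriction to $b$ can be dropped (Theorem 4.1). In examples where the PVE has factor 1, the PBR has factor of order $1/(1-\gamma)$ and Lasso-TD has factor $1/\sqrt{1-\gamma^2}$.
2. **Off-policy data.** Suppose that $\gamma\ge1/2$ and that a bound on the departure from stationarity is given, at least four times the departure visible in the data. Adding a multiple of the Gram matrix to the weighting is then optimal in the same sense, up to absolute constants. When the bound is at least one, so is the PBR (Theorem 4.2).
3. **A convex program.** On-policy, under boundedness and a restricted eigenvalue condition, a second-order cone program has error $\sqrt{2/(1-\gamma)}\,\epsilon$ whenever a sparse $\epsilon$-approximation exists. The additional sampling error is logarithmic in the number of features (Theorem 4.3).
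4. **Best-subset selection.** On-policy, the optimal worst-case factor for choosing $k$ of $K$ features is exactly $\sqrt{(1+\gamma)/(1-\gamma)}$. For bounded rewards and candidates, an inefficient estimator attains it from $n$ samples with remainder of order $(1-\gamma)^{-1}\sqrt{k\log(nK)/n}$, for any dictionary (Theorem 4.4 and Section 5.3).

Section 2 fixes the model, and Section 3 introduces the formulations. Section 4 contains the algorithms, their analysis and related work. Section 5 solves several examples in closed form, and Section 6 concludes.

## 2. Background and Preliminaries

An *environment* has three parts:

- a finite Markov reward process with transition matrix $P$, discount $\gamma\in(0,1)$ and value function $V$;
- a positive sampling distribution $\nu$ on its states;
- a map from states to a finite set $\mathcal X$ of observations.

A transition is generated by drawing $s\sim\nu$ and then a reward $r$ and a successor $s'$. The learner receives $n$ independent copies of $(x,r,y)$, where $x$ and $y$ are the observations of $s$ and $s'$. Any method that sees states only through their features fits this model, with $x$ equal to the feature vector.

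Let $q$ be the law of $(x,y)$. Its marginals $\mu$ and $\mu'$ are assumed positive. The data are *on-policy* if $\nu P=\nu$. We write $\|\cdot\|$ for the norm of $L^2(\nu)$, $\hat{\mathbb E}$ and $\|\cdot\|_n$ for sample means and sample norms, and $H=1/(1-\gamma)$.

### 2.1. Value Function Approximation

A dictionary $\phi:\mathcal X\to\mathbb R^K$ defines functions $f_\beta=\phi^\top\beta$, whose span is $\Phi$. It is *complete* if $\Phi$ contains every function on $\mathcal X$. Let $F\subseteq\Phi$ be a closed class with at least two members, such as $\{f_\beta:\|\beta\|_0\le k\}$ or an $l_1$ ball. Put

$$\eta=\min_{f\in F}\|f-V\|=\|f^*-V\|.$$

An estimator $\hat f$ has *approximation factor* $\alpha$ on a family of environments if, in each of them, $\|\hat f-V\|\le\alpha\eta+o_P(1)$ as $n\to\infty$. For a rule that is given exact moments, the term $o_P(1)$ is omitted. The dictionary can always be completed while $F$ is kept fixed.

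### 2.2. Temporal Difference Learning

Let $\delta_f=r+\gamma f(y)-f(x)$ and

$$A=\mathbb E[\phi(x)(\phi(x)-\gamma\phi(y))^\top],\qquad b=\mathbb E[r\phi(x)],\qquad \Sigma=\mathbb E[\phi(x)\phi(x)^\top].$$

LSTD solves $A\beta=b$. The slack is $\|b-A\beta\|_2^2$, and the PBR is $(b-A\beta)^\top\Sigma^+(b-A\beta)$, where $+$ denotes the pseudoinverse.

For a function $\psi$ of the observation and a function $h$ of the state, define

$$\mathcal E(\psi,h)=\mathbb E[\psi(x)(h(s)-\gamma h(s'))].$$

Bellman's equation gives

$$\mathbb E[\psi(x)\delta_f]=\mathcal E(\psi,V-f).\tag{1}$$

## 3. Sparse Reinforcement Learning

### 3.1. The Projected Value Error

Let $d=\phi(y)-\gamma\phi(x)$ and $D=\mathbb E[dd^\top]$. For a function $\psi$, put $z_\psi=\psi(y)-\gamma\psi(x)$ and $N(\psi)^2=\mathbb E z_\psi^2$. For on-policy data, define

$$L_{\rm PVE}(f_\beta)=(b-A\beta)^\top D^+(b-A\beta)=\sup_{\psi\in\Phi\setminus\{0\}}\frac{(\mathbb E[\psi(x)\delta_{f_\beta}])^2}{N(\psi)^2}.\tag{2}$$

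Stationarity gives $D=A+A^\top-(1-\gamma^2)\Sigma$, so (2) uses the same moments as the PBR.

To interpret (2), work in the $L^2$ space of the pair $(s,s')$ and identify a state function $h$ with $h(s')$. On-policy, this identification preserves norms, and $\mathbb E[\psi(x)h(s)]=\mathbb E[\psi(y)h(s')]$. Hence

$$\mathcal E(\psi,h)=\langle z_\psi,h\rangle.\tag{3}$$

Let $\Pi$ be the orthogonal projection onto $\{z_\psi:\psi\in\Phi\}$. By (1) and (3),

$$L_{\rm PVE}(f)=\|\Pi(f-V)\|^2.\tag{4}$$

Thus (2) measures a projection of the value error itself, although $V$ is never observed.

### 3.2. Constrained and Lagrangian Formulations

We study the problem

$$\min_{f\in F}L_{\rm PVE}(f).\tag{5}$$

Each minimizer of $\frac12L_{\rm PVE}(f_\beta)+\rho\|\beta\|_1$ solves (5) on the $l_1$ ball of its own radius. Results for convex $F$ therefore apply along the whole regularization path.

The difficulty of (5) is governed by the angle $\theta_F\in[0,\pi/2]$ with

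$$\cos\theta_F=\inf\{\|\Pi u\|/\|u\|:\ 0\ne u\in F-F\}.$$

This angle does not depend on the rewards, since $\|\Pi f_\beta\|^2=\beta^\top A^\top D^+A\beta$.

### 3.3. Extension to Off-Policy Data

An environment has *drift* at most $\Delta$ if $|(\nu P)(s)/\nu(s)-1|\le\Delta$ for all $s$. For $\Delta>0$, let $\bar\Delta=\min(\Delta,\Delta^2)$ and define

$$L_\Delta(f_\beta)=(b-A\beta)^\top(D+\bar\Delta\Sigma)^+(b-A\beta).$$

This is the supremum in (2) with $N(\psi)^2$ replaced by $N_\Delta(\psi)^2=N(\psi)^2+\bar\Delta\|\psi\|^2$. The counterpart of $\sec\theta_F$ is

$$\alpha_\Delta=\sup_{0\ne u\in F-F}\frac{\|u\|}{|u|_\Delta},\qquad\text{where}\quad |u|_\Delta=\sup_{\psi\in\Phi\setminus\{0\}}\frac{\mathcal E(\psi,u)}{N_\Delta(\psi)}.$$

It may be infinite.

## 4. Learning Algorithms

### 4.1. Basis Pursuit with the PVE

Let $\hat A$ and $\hat b$ be the sample moments. A bound of $\epsilon^2$ on the empirical PVE says that $\hat b-\hat A\beta=\frac1n\sum_td_tv_t$ for some $v\in\mathbb R^n$ with $\|v\|_n\le\epsilon$. To allow $K>n$, we require this equation only up to sampling error in each coordinate.

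> **Algorithm 1 (PVE-BPDN).** Given $\epsilon$ and $\lambda$, return $\hat\beta$ from a solution of the second-order cone program
> $$\min_{\beta,v}\Big\{\|\beta\|_1:\ \|v\|_n\le\epsilon,\ \Big\|\hat b-\hat A\beta-\frac1n\sum_{t=1}^nd_tv_t\Big\|_\infty\le\lambda\Big\}.$$

### 4.2. Best-Subset Selection

The second algorithm selects from a finite class $F=\{f_1,\dots,f_M\}$, for example a net of the sparse functions. It finds a penalized TD fixed point in the convex hull of $F$ and then takes one fitted Bellman step into $F$.

> **Algorithm 2.** Given $a>0$, define for each probability vector $p$
> $$g_p=\sum_jp_jf_j,\qquad c_j(p)=-\hat{\mathbb E}[f_j(x)\delta_{g_p}]+6a\|f_j-g_p\|_n,$$
> where the sample norm is taken over the points $x_t$.
>
> 1. Find $p$ with $\sum_jp_jc_j(p)=\min_jc_j(p)$, and put $g=g_p$.
> 2. Return $g$ and $\hat f\in\arg\min_{f\in F}\hat{\mathbb E}(f(x)-r-\gamma g(y))^2$.

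Step 1 has a solution. Indeed, the Euclidean projection of $p-c(p)$ onto the simplex is continuous in $p$, so Brouwer's theorem gives a fixed point, which has the required property. We make no claim of computational efficiency for this algorithm.

### 4.3. Approximation Analysis

#### 4.3.1. Exact Moments

**Proposition 4.1.** *On-policy, every $u\in\Phi$ satisfies*

$$\mathcal E(u,u)\ge(1-\gamma)\|u\|^2,\qquad \mathcal E(u,u)\ge\sqrt{1-\gamma^2}\,\|u\|N(u).$$

*In particular, $\sin\theta_F\le\gamma$.*

*Proof.* Expanding the square gives $2\mathcal E(u,u)=(1-\gamma^2)\|u\|^2+N(u)^2$. The first inequality follows from $N(u)\ge(1-\gamma)\|u\|$, and the second from the AM–GM inequality. Finally, $\|\Pi u\|\ge\mathcal E(u,u)/N(u)$ by (3). ∎

**Lemma 4.1.** *In a Hilbert space, let $e=u+w$ with $\|w\|\le\eta$. Let $z$ be a unit vector with $\langle z,u\rangle\ge\|u\|\cos\theta$, where $0\le\theta<\pi/2$.*

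*(a) If $\langle z,e\rangle\le0$, then $\|e\|\le\eta\sec\theta$.*

*(b) If $\langle z,e\rangle\le-\langle z,w\rangle$, then $\|e\|\le\eta(\sec\theta+\tan\theta)$.*

*(c) If $\langle z,e\rangle\le\eta$, then $\|e\|\le\eta\sqrt{2/(1-\sin\theta)}$.*

*Proof.* Put $t=\langle z,u\rangle\ge0$, $w_1=\langle z,w\rangle$ and $w_2=\|w-w_1z\|$. The component of $u$ orthogonal to $z$ has norm at most $t\tan\theta$, so

$$\|e\|^2\le(t+w_1)^2+(t\tan\theta+w_2)^2.$$

The right side is convex in $t$ and is at most $\eta^2$ at $t=0$. It remains to evaluate it at the largest permitted $t$.

In (a), $t=-w_1$, and Cauchy–Schwarz gives $\eta^2\sec^2\theta$. In (b), $t=-2w_1$, and the matrix $\begin{pmatrix}1&0\\2\tan\theta&1\end{pmatrix}$ has norm $\sec\theta+\tan\theta$. In (c), $t=\eta-w_1$, and the value is at most

$$\eta^2[1+(\tan\theta+\sec\theta)^2]=2\eta^2/(1-\sin\theta).\qquad∎$$

The lower bounds use a chain whose state remembers the previous observation.

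**Lemma 4.2.** *Let $\Delta\ge0$, and suppose that $q$ satisfies $|\mu'/\mu-1|\le\Delta/4$. There are a chain and sampling distribution with pair law $q$ and drift at most $\Delta$, and a linear map $\psi\mapsto\tilde z_\psi$ into functions of the state, with the following properties.*

*(a) $\mathcal E(\psi,h)=\mathbb E_\nu[\tilde z_\psi h]$ for all $\psi$ and $h$.*

*(b) If $\Delta=0$, then $\|\tilde z_\psi\|=N(\psi)$. If $\Delta>0$ and $\gamma\ge1/2$, then $N_\Delta(\psi)\le50\|\tilde z_\psi\|$.*

*(c) If $v\perp\tilde z_\psi$ for all $\psi\in\Phi$, then for any $f_0$ the functions $f_0\pm v$ are the value functions of two reward laws with the same $b$. If $v\perp\tilde z_\psi$ for every $\psi$ on $\mathcal X$, the two laws of $(x,r,y)$ can be made identical.*

*Proof.* Define

$$\rho_+=1+\Delta/2,\qquad \frac1{\rho_-(x)}=\frac{2\mu(x)}{\mu'(x)}-\frac1{\rho_+}.$$

Then $0<\rho_-\le\mu'/\mu\le1+\Delta/4$. If $\Delta<1$, convexity of $1/t$ gives

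$$\frac2{1-\Delta/4}\le\frac1{1-\Delta}+\frac1{1+\Delta/2},$$

so $\rho_-\ge1-\Delta$. For $\Delta\ge1$ this bound is trivial.

The states are the triples $(x^-,x,\sigma)$ with $q(x^-,x)>0$ and $\sigma\in\{+,-\}$. Only $x$ is observed. Set

$$\nu(x^-,x,\sigma)=\frac{q(x^-,x)}{2\rho_\sigma(x)}.$$

The successor is $(x,y,\sigma')$, where $y\sim q(\cdot\mid x)$ and $\sigma'$ is an independent uniform sign. The $x$-marginal of $\nu$ is $\mu$. Hence the pair law is $q$ and $\nu P/\nu=\rho_\sigma$, which bounds the drift. Part (a) holds with

$$\tilde z_\psi=\psi(x)-\gamma\rho_\sigma(x)\psi(x^-).$$

For (b), put $t_\pm=\psi(y)-\gamma\rho_\pm(y)\psi(x)$. Then

$$\|\tilde z_\psi\|^2=\tfrac12\mathbb E_q[t_+^2/\rho_++t_-^2/\rho_-]\ge\mathbb E_q[t_+^2+t_-^2]/(2\rho_+).$$

If $\Delta=0$, this equals $N(\psi)^2$. Otherwise $|t_+-t_-|\ge\Delta|\psi(x)|/8$, so

$$\|\tilde z_\psi\|^2\ge\frac{\Delta^2\|\psi\|^2}{256(1+\Delta/2)}\ge\frac{\bar\Delta\|\psi\|^2}{20^2}.$$

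If $\Delta\le1$, then $N(\psi)\le(\mathbb E_qt_+^2)^{1/2}+\Delta\|\psi\|/2\le12\|\tilde z_\psi\|$. If $\Delta>1$, then $N(\psi)\le(1+\sqrt{1+\Delta/4})\|\psi\|\le44\|\tilde z_\psi\|$. Since $44^2+20^2<50^2$, part (b) follows.

For (c), use rewards in $\{-R,R\}$, with $R$ large, that are independent of $s'$ given $s$ and have conditional means $(I-\gamma P)(f_0\pm v)$. By (1) and (a), the two values of $\mathbb E[\psi(x)r]$ differ by $2\mathbb E_\nu[\tilde z_\psi v]$. If this vanishes on $\Phi$, the vectors $b$ agree. If it vanishes for every $\psi$, the functions $\mathbb E[r\mid x]$ agree. Since $r$ takes two values and is independent of $y$ given $x$, the data laws then agree. ∎

**Lemma 4.3.** *In the chain of Lemma 4.2, let $f_\pm\in F$ be distinct. Suppose that $u=(f_+-f_-)/2$ makes an angle $\vartheta>0$ with $\{\tilde z_\psi:\psi\in\Phi\}$. Over the reward laws on this chain, every rule based on $(q,b)$ has factor at least $\sec\vartheta$. If the dictionary is complete, so does every estimator.*

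*Proof.* Let $u_\perp$ be the component of $u$ orthogonal to that space, and put $v=u_\perp/\sin^2\vartheta$. Then $\langle v,u\rangle=\|u\|^2$ and $\|v\|=\|u\|/\sin\vartheta$, so $\|v-u\|=\|v\|\cos\vartheta$.

Apply Lemma 4.2(c) with $f_0=(f_++f_-)/2$. Both environments have $\eta\le\|v\|\cos\vartheta$. Their value functions are $2\|v\|$ apart, and the learner's input has the same law in both. For every $n$, the error is therefore at least $\|v\|$ with probability at least $1/2$ in one of them. ∎

**Theorem 4.1.** *Fix any $q$ with equal marginals, any dictionary and any class $F$. Consider all on-policy environments with pair law $q$.*

*(i) $L_{\rm PVE}(f)\le\|f-V\|^2$ for all $f\in\Phi$. For each $f$, equality holds in some such environment with the same $b$.*

*(ii) Every solution $\hat f$ of (5) satisfies*

$$\|\hat f-V\|\le(\sec\theta_F+\tan\theta_F)\,\eta\le\sqrt{\frac{1+\gamma}{1-\gamma}}\;\eta.$$

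*If $F$ is convex, then $\|\hat f-V\|\le\eta\sec\theta_F\le\eta/\sqrt{1-\gamma^2}$.*

*(iii) No rule based on $(q,b)$ with values in $F$ has factor below $\sec\theta_F$. If the dictionary is complete, this holds for all estimators with values in $F$. If $\theta_F>0$, the restriction to values in $F$ can be dropped.*

*Proof.* The inequality in (i) follows from (4). For equality, choose $\psi\in\Phi$ with $z_\psi=\Pi(V-f)$. On the chain of Lemma 4.2 with $\Delta=0$, choose rewards whose value function is $f+\tilde z_\psi$. For $\chi\in\Phi$, the new value of $\mathbb E[\chi(x)\delta_f]$ is

$$\mathbb E_\nu[\tilde z_\chi\tilde z_\psi]=\langle z_\chi,z_\psi\rangle=\langle z_\chi,V-f\rangle,$$

which is its old value. Hence $b$ is unchanged. The new squared error of $f$ is $N(\psi)^2=L_{\rm PVE}(f)$.

For (ii), put $u=\hat f-f^*$, which we may assume nonzero, and let $w=f^*-V$ and $z=\Pi u/\|\Pi u\|$. Optimality gives $\|\Pi(u+w)\|^2\le\|\Pi w\|^2$, that is, $\langle z,u+2w\rangle\le0$. Apply Lemma 4.1(b). If $F$ is convex, first-order optimality gives $\langle z,u+w\rangle\le0$, and Lemma 4.1(a) applies. Proposition 4.1 gives the bounds in terms of $\gamma$.

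For (iii), apply Lemma 4.3 with $\Delta=0$ and let $\vartheta$ approach $\theta_F$. If $\theta_F=0$, the claim is trivial, because a member of $F$ has error at least $\eta$. ∎

By (i), the PVE is the largest lower bound on the squared value error that can be computed from $(q,b)$.

**Theorem 4.2.** *Let $\gamma\ge1/2$ and $\Delta>0$. Fix $q$ with $|\mu'/\mu-1|\le\Delta/4$, and consider all environments with pair law $q$ and drift at most $\Delta$.*

*(i) Every minimizer of $L_\Delta$ over $F$ has factor at most $1+10\alpha_\Delta$.*

*(ii) If $\Delta\ge1$, every minimizer of the PBR over $F$ has factor at most $1+19\alpha_\Delta$.*

*(iii) Every rule based on $(q,b)$ with values in $F$ has factor at least $\max(1,\alpha_\Delta/50)$. If the dictionary is complete, this holds for all estimators with values in $F$.*

*Proof.* Let $\rho=\nu P/\nu$. If $\Delta\le1/2$, write

$$\mathcal E(\psi,h)=\mathbb E\big[h(s')\big(\psi(y)-\gamma\rho(s')\psi(x)\big)/\rho(s')\big].$$

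Since $\mathbb E[h(s')^2/\rho(s')]=\|h\|^2$, Cauchy–Schwarz bounds this by $\sqrt2\,\|h\|(N(\psi)+\Delta\|\psi\|)$. If $\Delta>1/2$, the definition of $\mathcal E$ gives the bound $(1+\sqrt{1+\Delta})\|\psi\|\|h\|$. In both cases

$$|\mathcal E(\psi,h)|\le5N_\Delta(\psi)\|h\|,$$

so $\sqrt{L_\Delta(f^*)}\le5\eta$. Part (i) now follows from

$$|\hat f-f^*|_\Delta\le\sqrt{L_\Delta(\hat f)}+\sqrt{L_\Delta(f^*)}.$$

If $\Delta\ge1$, then $\Delta\Sigma\preceq D+\bar\Delta\Sigma\preceq7\Delta\Sigma$. A PBR minimizer therefore has $L_\Delta(\hat f)\le7L_\Delta(f^*)$, and (ii) follows from $5(1+\sqrt7)<19$.

For (iii), we may assume $\alpha_\Delta>50$. By Lemma 4.2(b), the angle in Lemma 4.3 satisfies $\cos\vartheta\le50|u|_\Delta/\|u\|$. Apply that lemma with $\|u\|/|u|_\Delta$ approaching $\alpha_\Delta$. ∎

#### 4.3.2. PVE-BPDN

We use Hoeffding's inequality and the following form of Bernstein's inequality. If $|Z-\mathbb EZ|\le c$, then with probability at least $1-2e^{-\ell}$,

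$$|\hat{\mathbb E}Z-\mathbb EZ|\le\sqrt{2\ell\operatorname{Var}(Z)/n}+2c\ell/(3n).$$

We make three assumptions.

- **(A1)** The data are on-policy, $|\phi_j|\le1$, and $|r|,|V|\le B$.
- **(A2)** Some $\beta^*$ satisfies $\|\beta^*\|_1\le B$ and $\|f_{\beta^*}-V\|\le\epsilon$.
- **(A3)** There are $\theta\in[0,\pi/2)$ and $m>0$ such that every $u=f_\beta-f_{\beta^*}$ with $\|\beta\|_1\le\|\beta^*\|_1$ has a test function $\psi=f_\omega$ with
$$\mathcal E(\psi,u)=\|u\|^2,\qquad N(\psi)\le\|u\|\sec\theta,\qquad \|\omega\|_1\le m\|u\|.$$

Assumption (A3) follows from the usual restricted eigenvalue condition.

**Proposition 4.2.** *Let the data be on-policy, and let $\beta^*$ have support $S$ of size at most $k$. Suppose that $\|f_\omega\|\ge\kappa\|\omega\|_2$ whenever $\|\omega_{S^c}\|_1\le\|\omega_S\|_1$. Then (A3) holds with $\sin\theta=\gamma$ and $m=2H\sqrt k/\kappa$.*

*Proof.* The vector $\beta-\beta^*$ lies in this cone, so $\|\beta-\beta^*\|_1\le2\sqrt k\,\|u\|/\kappa$. For $u\neq0$, take $\psi=u\|u\|^2/\mathcal E(u,u)$ and use Proposition 4.1. ∎

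**Theorem 4.3.** *Assume (A1)–(A3), and let $\zeta\in(0,1)$. Put $a=\sqrt{2\log(10K^2/\zeta)/n}$ and $\lambda=11Ba$. With probability at least $1-\zeta$, Algorithm 1 returns $\hat\beta$ with $\|\hat\beta\|_1\le\|\beta^*\|_1$ and*

$$\|f_{\hat\beta}-V\|\le\sqrt{\frac2{1-\sin\theta}}\;\epsilon+m\big(14Ba+2\epsilon\sqrt a\big).$$

The algorithm does not use $\theta$ or $m$, so it adapts to chains with small angles. The leading constant is at most $2\sec\theta$.

*Proof.* Put $h=V-f_{\beta^*}$, evaluated at $s'$. Then $|h|\le2B$, and $b-A\beta^*=\mathbb E[dh]$ by (1) and (3). Let $\hat D=\hat{\mathbb E}[dd^\top]$. A union bound over at most $5K^2$ events gives, with probability at least $1-\zeta$,

$$\|\hat b-b\|_\infty\le Ba,\qquad \|\hat A-A\|_{\max}\le2a,\qquad \|\hat D-D\|_{\max}\le4a,$$

$$\|(\hat{\mathbb E}-\mathbb E)[dh]\|_\infty\le4Ba,\qquad \|h\|_n\le\|h\|+2Ba.$$

Here $\|\cdot\|_{\max}$ is the largest absolute entry, and the last bound is Bernstein's inequality for $h^2$.

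Let $v$ be the vector $(h(s'_t))_t$, scaled down if necessary so that $\|v\|_n\le\epsilon$. Scaling changes $\hat{\mathbb E}[dv]$ by at most $4Ba$ in each coordinate. The constraint residual at $(\beta^*,v)$ is thus at most $(1+2+4+4)Ba=\lambda$. Hence $\|\hat\beta\|_1\le\|\beta^*\|_1$.

Let $u=f_{\hat\beta}-f_{\beta^*}$ and $w=-h$, and take $\psi=f_\omega$ from (A3). Feasibility of $\hat\beta$ gives

$$\langle z_\psi,u+w\rangle=\omega^\top(A\hat\beta-b)\le\epsilon(\omega^\top\hat D\omega)^{1/2}+14Ba\|\omega\|_1\le\epsilon N(\psi)+t\|u\|,$$

where $t=m(14Ba+2\epsilon\sqrt a)$.

If $\|u\|\le t$, the theorem follows at once. Otherwise put $u_1=(1-t/\|u\|)u$. Since $\langle z_\psi,u\rangle=\|u\|^2$, we have $\langle z_\psi,u_1+w\rangle\le\epsilon N(\psi)$. Apply Lemma 4.1(c) to $u_1+w$ with $z=z_\psi/N(\psi)$, and add $\|u-u_1\|=t$. ∎

#### 4.3.3. Best-Subset Selection

Assume now that the data are on-policy, that $|F|=M$, and that rewards and members of $F$ are bounded in absolute value by $B$. Run Algorithm 2 with

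$$a=B\sqrt{3\log(6M^3/\zeta)/n}.$$

By scaling, we take $B=1$ in the proofs. Bernstein's inequality and a union bound give an event of probability at least $1-\zeta$ on which

$$\big|(\hat{\mathbb E}-\mathbb E)[(f-f')(x)\,Y]\big|\le a(\|f-f'\|+a)\tag{6}$$

for all $f,f',f''\in F$ and all $Y\in\{r,f''(x),f''(y)\}$. If $Y$ is a linear combination of these variables with coefficients of $l_1$ norm $c$, the bound is multiplied by $c$.

**Lemma 4.4.** *On this event, every $f\in F$ satisfies*

$$\mathcal E(g-f,g-V)\le\tau(f):=12a(\|g-f\|+4a).$$

*Proof.* Put

$$u=g-f,\qquad S=\sum_jp_j\|f_j-g\|_n,\qquad t=a+\sum_jp_j\|f_j-f\|.$$

Applying (6) with $Y=(f_j-f)(x)$ gives $\|f_j-f\|\le\|f_j-f\|_n+3a$. Hence

$$t\le S+\|u\|_n+4a.\tag{7}$$

Averaging (6) over $j$ with $Y=u(x)$ gives $\|u\|_n^2\le\|u\|^2+2at$, and therefore $\|u\|_n\le\|u\|+t/4+2a$. Together with (7), this yields

$$3\|u\|_n\le4\|u\|+S+12a.\tag{8}$$

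Step 1 of the algorithm gives $-\hat{\mathbb E}[u(x)\delta_g]\le6a(\|u\|_n-S)$. By (6), averaged over $j$ with $Y=\delta_g$, replacing $\hat{\mathbb E}$ by $\mathbb E$ costs at most $3at$. Using (1), (7) and (8),

$$\mathcal E(u,g-V)\le a(9\|u\|_n-3S+12a)\le12a(\|u\|+4a).\qquad∎$$

**Theorem 4.4.** *Under the assumptions of this subsection, with probability at least $1-\zeta$,*

$$\|g-V\|\le\frac{\eta}{\sqrt{1-\gamma^2}}+\frac{24a}{1-\gamma},\qquad \|\hat f-V\|\le\sqrt{\frac{1+\gamma}{1-\gamma}}\;\eta+\frac{110a}{1-\gamma}.$$

*Proof.* Put $u=g-f^*$, $w=f^*-V$ and $e=g-V$. The first bound is immediate if $\|u\|\le24Ha$. Otherwise, Lemma 4.4 gives $\langle z_u,e\rangle\le24a\|u\|$. For $u_1=(1-24Ha/\|u\|)u$, Proposition 4.1 then gives $\langle z_u,u_1+w\rangle\le0$. Lemma 4.1(a), with $z=z_u/N(u)$ and $\sin\theta=\gamma$, proves the first bound.

For the second bound, define

$$J(f)=\|f-g\|^2+2\mathcal E(f-g,e)+\|e\|^2.$$

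By (1), $J(f)$ differs from $\mathbb E(f(x)-r-\gamma g(y))^2$ by a term independent of $f$. Step 2 and (6), with $Y=\hat f(x)+f^*(x)-2r-2\gamma g(y)$, give

$$J(\hat f)\le J(f^*)+6a(\|\hat f-f^*\|+a).\tag{9}$$

Expanding the square shows that

$$\|f-V\|^2=J(f)+2\gamma\,\mathbb E[(f-g)(x)\,e(s')].$$

By stationarity and Lemma 4.4, the last term has absolute value at most

$$\gamma(\|f-g\|^2+\|e\|^2)\le\gamma(J(f)+2\tau(f)).$$

Thus, for all $f\in F$,

$$(1-\gamma)J(f)-2\tau(f)\le\|f-V\|^2\le(1+\gamma)J(f)+2\tau(f).\tag{10}$$

Write $E=\|\hat f-V\|$, $E_0=\eta\sqrt{(1+\gamma)/(1-\gamma)}$ and $t=Ha$. The first bound of the theorem implies

$$\tau(f^*)\le12a(2E_0+28t),\qquad \tau(\hat f)\le12a(E+E_0+28t).$$

Combining these with (9) and (10),

$$\begin{aligned}E^2&\le E_0^2+4H\tau(f^*)+12a(E+\eta+a)+2\tau(\hat f)\\&\le E_0^2+36tE+132tE_0+2028t^2.\end{aligned}$$

If $E>E_0+110t$, division by $E+E_0$ gives $E-E_0\le84t+19t$, a contradiction. ∎

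**Corollary 4.1.** *Let the data be on-policy with $|r|\le B$, and let the dictionary be arbitrary. Let $F_k$ be the class of $k$-sparse functions bounded by $B$. There is an estimator $\hat f\in F_k$ such that, with probability at least $1-\zeta$,*

$$\|\hat f-V\|\le\sqrt{\frac{1+\gamma}{1-\gamma}}\,\min_{f\in F_k}\|f-V\|+\frac{CB}{1-\gamma}\sqrt{\frac{k\log(3nK)+\log(1/\zeta)}n},$$

*where $C$ is an absolute constant.*

*Proof.* The functions in $F_k$ that use a given set of $k$ features form a sup-norm ball of dimension at most $k$. This ball has a $(B/n)$-net of size at most $(3n)^k$. Apply Theorem 4.4 to the union of these nets, for which $M\le(3nK)^k$. ∎

### 4.4. Related Work

The $l_1$-regularized PBR was proposed by Geist & Scherrer (2012) and developed by Qin et al. (2014). RO-TD (Liu et al., 2012) and Dantzig-LSTD (Geist et al., 2012) use the slack, and Algorithm 1 reduces to Dantzig-LSTD when $\epsilon=0$. Ghavamzadeh et al. (2011) proved in-sample bounds for Lasso-TD (Kolter & Ng, 2009) with a leading factor of order $1/(1-\gamma)$. Hao et al. (2021) treat sparse off-policy learning under a sparse linear model of the dynamics.

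The closest work on approximation factors concerns a fixed subspace. Yu & Bertsekas (2010) and Scherrer (2010) give instance-dependent bounds. Mou et al. (2023) prove minimax optimality of such a bound, and for $F=\Phi$ the quantity $\sec^2\theta_F$ is their squared factor. Amortila et al. (2023) determine optimal off-policy factors for linear classes up to constants, using aliased states as we do. Theorems 4.1 and 4.2 cover arbitrary constraints, identify the objective to minimize, and give a lower bound for each admissible pair law.

For selection from a list, Xie & Jiang (2021) allow sup-norm misspecification at rate $n^{-1/4}$. Liu et al. (2025) obtain rate $n^{-1/2}$ under realizability and a matrix conditioning assumption. Van der Laan et al. (2026) obtain oracle inequalities under a coercivity condition or with importance weighting. These works allow off-policy data. To our knowledge, the exact on-policy factors in Theorem 4.4 have not been established before for nonconvex classes.

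Several ideas come from other fields. Measuring a residual in a norm defined by the adjoint operator is the optimal test norm principle of Petrov–Galerkin methods (Dahmen et al., 2012). Here that norm would be $\|\mathbb E[z_\psi\mid s']\|$, which the data do not determine, and Lemma 4.2 shows that $N(\psi)$ is the correct substitute. The role of the secant is familiar from optimal recovery (Binev et al., 2017). The penalty in Algorithm 2 is modeled on Q-aggregation (Lecué & Rigollet, 2014). A gap between estimators inside and outside the class also occurs in density estimation (Bousquet et al., 2019).

## 5. Examples

### 5.1. Two-State Cycle

Let $x$ be a fully observed uniform sign, and let $y=-x$. Take the features $(1,cx)$ and $V=f_{\beta^\circ}$. Put $t=\beta^\circ-\beta$ and $\varrho=(1+\gamma)/(1-\gamma)$. Direct calculation gives

$$\|f_\beta-V\|^2=L_{\rm PVE}=t_1^2+c^2t_2^2,\qquad {\rm PBR}=(1-\gamma)^2(t_1^2+\varrho^2c^2t_2^2).$$

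The PVE therefore finds the best member of every class.

For subset selection, take $c=1$, $k=1$ and $\beta^\circ=(\varrho',1)$ with $1<\varrho'<\varrho$. The PBR, which here equals the slack, keeps the second feature and has error $\varrho'$. The best error is 1. Its factor is thus at least $(1+\gamma)/(1-\gamma)$, the square of the optimal worst-case factor.

For the unit $l_1$ ball, take $\beta^\circ=(1,1)$. The best error is $c/\sqrt{1+c^2}$, and the point $(\frac12,\frac12)$ is worse by the factor $(1+c^2)/(2c)$.

- With $c=1/\varrho$, the PBR selects this point and loses the factor $(1+\gamma^2)/(1-\gamma^2)$.
- With $c=\varrho^{-1/2}$, we have $A=(1-\gamma)I$. The Lasso-TD condition $b-A\beta\in\rho\,\partial\|\beta\|_1$ is then soft thresholding. Its solution of norm one is $(\frac12,\frac12)$, which loses the factor $1/\sqrt{1-\gamma^2}$.

### 5.2. Pruning the LSTD Solution

Solving LSTD on the whole dictionary and then taking the nearest sparse function is also suboptimal, even with exact moments.

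Let $\xi$ be a stationary sign chain with $\mathbb E[\xi'\mid\xi]=\gamma\xi$, and let the state include its unobserved previous value $\xi^-$. Let $x_1,\dots,x_K$ be independent uniform signs that flip at every step, with $K\ge\max(3,H)$. Take $\phi_j=\xi+x_j$, $k=1$ and $V=\gamma\xi-\xi^-$.

Then $V\perp\Phi$ and $\eta=\sqrt{1-\gamma^2}$. The LSTD solution is

$$\frac{\gamma}{1+H/K}\cdot\frac1K\sum_j\phi_j.$$

Its nearest one-sparse function has norm, and hence error, at least $\gamma/3$. Pruning therefore loses a factor of at least $\gamma/(3\sqrt{1-\gamma^2})$.

For $u=c_1\phi_1+c_2\phi_2$, use the test function $\psi=u-(c_1+c_2)\phi_3$. It gives

$$\frac{\mathcal E(\psi,u)}{N(\psi)\|u\|}=\frac{c_1^2+c_2^2}{c_1^2+c_2^2+(c_1+c_2)^2}\ge\frac13.$$

By Theorem 4.1, the PVE has factor below 6 for every $\gamma$.

### 5.3. Sharpness of the Selection Bounds

**Leading constants.** Let the observation be $(\xi,i)$, with $\xi$ as above and $i$ redrawn uniformly from $\{1,\dots,k\}$ at each step. Let $g_1,\dots,g_{k-1}$ be orthonormal mean-zero functions of $i$. Use these functions together with $R+\xi$ and $R-\xi$ as the $k+1$ features, and put $f_0=R(1+\sum_jg_j)$.

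Since $\mathbb E[\xi^-\mid\xi,i]=\gamma\xi$, the function $\xi^-$ is orthogonal to every $\tilde z_\psi$. By Lemma 4.2(c), the value functions $V_\pm=f_0\pm\xi^-$ produce identical data. The $k$-sparse function $f_0\pm\xi$ has squared error $2(1-\gamma)$ for $V_\pm$.

Every $k$-sparse output omits a feature. If it omits some $g_j$, its error is at least $R$. If it omits $R+\xi$, its squared error for $V_+$ is at least

$$\min_c\{R^2(1-c)^2+1+2\gamma c+c^2\},$$

which tends to $2(1+\gamma)$ as $R\to\infty$. The case of $R-\xi$ is symmetric. Hence no estimator with $k$-sparse output has worst-case factor below $\sqrt{(1+\gamma)/(1-\gamma)}$.

For the class $F=\{f_0\pm\xi\}$, the same lower bound holds without a limit. Moreover $\Pi\xi=z_\xi$, so $\sin\theta_F=\gamma$. Theorem 4.1(iii), applied with a completed dictionary, shows that unrestricted outputs cannot improve on $1/\sqrt{1-\gamma^2}$.

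**Remainder.** Let $M\ge16$, let $x$ be uniform on $\{\pm1\}^M$, and let $y=x$. Take $f_j=tBx_j$, where $t=\min\{1,\frac H2\sqrt{\log M/n}\}$. In environment $j$, the reward is $\pm B$ with mean $(1-\gamma)f_j$, so $V=f_j$.

Each sample has Kullback–Leibler divergence at most $(1-\gamma)^2t^2$ from the law with fair reward signs. By Fano's inequality, every estimator has error at least $tB/\sqrt2$ with probability at least $1/2$ in some environment. The remainder in Theorem 4.4 thus has the optimal order, at constant confidence, whenever it is below $B$.

## 6. Conclusion

Under a sparsity constraint, the weighting of the TD residual can change the error by a factor of the order of the horizon. On-policy, weighting by the feature differences gives a convex objective that is optimal for every chain in the sense of Theorem 4.1. As the permitted drift grows, the optimal weighting becomes equivalent to the PBR, which supports the choice of Qin et al. (2014) for data far from stationarity.

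The chain-by-chain optimality and the off-policy results concern exact moments. The finite-sample results are on-policy, and the estimator that attains the exact selection constant is not efficient. Finite-sample off-policy guarantees and the effect of the weighting on policy iteration remain open.
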